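# Rejected Arms Must Be Played: The Limits of Minimum Empirical Divergence in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum empirical divergence algorithms play an arm with a probability that decays exponentially in the evidence against it. The linear version, LinMED, divides this evidence by a temperature of order $d\log n$, whereas a constant suffices in multi-armed bandits. We show that the dimension cannot be removed, because of an obstruction that applies to all policies. We construct a fixed set of $K+1$ arms in $\mathbb R^d$, with $\log d\ll\log K\ll d$ and gaps of order $\Delta$. Before settling on the best arm, *every* policy must make $\Omega(d\log K/\Delta^2)$ plays of arms that ridge regression, at that moment, places $\sqrt{(\log K)/2}$ standard errors below another arm. Both orders are optimal among instances with comparable gaps $\Delta\ge1/K$. When the learner starts from a suitable data log, the constant $1/2$ improves to $2-\varepsilon$, essentially the Bonferroni constant. Consequently, LinMED at temperature $\beta$ has worst-case regret $\Omega(\min\{n,\,e^{\Omega(d/\beta)}d\sqrt n\})$, whatever experimental design it uses.

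## 1 INTRODUCTION

A natural rule for a bandit algorithm is to stop playing an arm once the data speak strongly against it. Minimum empirical divergence (MED; Honda and Takemura, 2011) is a randomized form of this rule. Its sub-Gaussian version, Maillard sampling, gives weight $e^{-z^2/2}$ to an arm that trails by $z$ standard errors. It achieves regret $\tilde O(\sqrt{Kn})$ with $K$ arms, with no correction for multiple testing (Bian and Jun, 2022).

Balagopalan and Jun (2025) extend MED to linear bandits. Their algorithm, LinMED, multiplies an optimal design by the weights $e^{-z^2/\beta_t}$. It has closed-form sampling probabilities, minimax regret $\tilde O(d\sqrt n)$, and gap-dependent regret $\tilde O(d^2/\Delta)$. However, its temperature $\beta_t$ is of order $d\log t$ rather than $2$. Their analysis allows smaller temperatures at the price of a factor $H_{\max}$, which is $\exp(O(d\log n)/\beta)$ at constant temperature $\beta$.

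Could a sharper analysis or a better design remove this factor? More generally, can any policy learn while rarely playing the arms that least squares has rejected? We answer both questions in the negative.

First, we prove that every policy must make $\Omega(d\log K/\Delta^2)$ plays with $z^2\ge\frac12\log K$ (Theorem 1). The arm set is fixed and does not depend on the policy. The noise is standard Gaussian, the regularization may be negligible, and the conclusion holds with probability close to one. With $K=e^{\Theta(d)}$, these plays have $z^2=\Omega(d)$.

Second, we show that neither the number of these plays nor their level can be increased by more than a constant factor among instances with comparable gaps $\Delta\ge1/K$ (Proposition 2).

Finally, we obtain the lower bound $\Omega\big(e^{\Omega(d/\beta)}d^2/(\alpha\Delta)\big)$ for LinMED at large horizons, where $\alpha$ is the weight it reserves for exploration (Theorem 4). This matches the term $\tilde O(H_{\max}d^2/(\alpha\Delta))$ of the original analysis up to logarithmic factors, one of which lies in the exponent.

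Earlier negative results concern particular algorithms or estimators (Table 1). The closest is due to Hamidi and Bayati (2020), who show that uninflated linear Thompson sampling can fail for $e^{\Omega(d)}$ rounds when its prior or noise model is wrong. We borrow their use of the zero arm as a trap. Their fixed-arm example has $\lambda\|\theta^*\|^2$ of order $d$, whereas ours allows this quantity to be exponentially small.

Lattimore (2023) shows that self-normalized confidence bounds cannot be improved for general adaptive covariates. This alone does not imply large regret. On smooth, strongly convex arm sets, LinUCB succeeds without valid confidence sets (Ben Yahmed et al., 2026).

| Work | Applies to | Setting | Conclusion |
|---|---|---|---|
| Hamidi and Bayati (2020) | Thompson sampling | Wrong prior or noise model | Linear regret for $e^{\Omega(d)}$ rounds |
| Lattimore (2023) | Regression | Adaptive covariates, continuous time | Self-normalized bound is tight |
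| Balagopalan and Jun (2025, §3) | LinMED without a design | Duplicated arms | Regret of order $K$ |
| Ben Yahmed et al. (2026) | LinUCB with small width | Planar polygon | Linear regret with constant probability |
| **This paper** | **Every policy** | Fixed arm set | $\Omega(d\log K/\Delta^2)$ plays with $z^2\ge\frac12\log K$ |

*Table 1: Negative results on exploration without inflation.*

**Organization.** Section 2 fixes the model, and Section 3 explains the obstruction informally. Section 4 constructs the instance. Section 5 states the results for arbitrary policies, and Section 6 applies them to LinMED. Complete proofs are in the appendices.

## 2 PRELIMINARIES

**Notations.** We write $\|x\|_V^2=x^\top Vx$ and $[K]=\{1,\dots,K\}$. Logarithms are natural. Throughout, $m=d-1$ and $\kappa=\log K$.

**The Stochastic Linear Bandit Model.** The arm set $\mathcal A\subset\mathbb R^d$ is fixed, known, contained in the unit ball, and includes $0$. In round $t$ the learner plays $A_t\in\mathcal A$ and observes $Y_t=\langle\theta^*,A_t\rangle+\eta_t$. Here $\|\theta^*\|\le1$, and the $\eta_t$ are independent $N(0,1)$ variables. The regret is
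$$\mathrm{Reg}_n=\sum_{t\le n}\max_{a\in\mathcal A}\langle\theta^*,a-A_t\rangle .$$

For $\lambda>0$, set
$$V_t=\lambda I+\sum_{i\le t}A_iA_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}A_iY_i .$$
These statistics are defined for every policy, whether or not it uses them. The *leverage* of arm $a$ in round $t$ is $\|a\|^2_{V_{t-1}^{-1}}$.

We also consider a learner that starts with a *log*, meaning observations at a predetermined sequence of feature vectors. The log is included in $V_t$ and $\hat\theta_t$ but does not count towards $n$. In the changing-arm model of Balagopalan and Jun, a log is a run of initial rounds that each offer a single arm.

**Definition 1.** A nonzero arm $a$ is *$\ell$-rejected* in round $t$ if
$$\langle\hat\theta_{t-1},a\rangle\le-\sqrt\ell\,\|a\|_{V_{t-1}^{-1}} .$$

In words, the zero arm beats $a$ by at least $\sqrt\ell$ standard errors.

**Assumption 1** (with constant $c$). The parameters satisfy $d\ge2$ and
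$$c^{-1}\log d\le\log K\le cd,\qquad K^{-c}\le\lambda\le cd\log K,\qquad 0<\Delta\le c .$$

For small $c$, this range includes $\lambda=1$, the tuning of Balagopalan and Jun in our normalization.

## 3 WARMUP: WHY A GOOD DESIGN IS NOT ENOUGH

This section is informal. Consider $K$ arms that are nearly orthogonal apart from a shared intercept. One hidden arm has a slightly positive mean, and the rest have mean close to $-s$. Finding the hidden arm requires $\log K$ nats. A play yields about $s^2/(2d)$ nats, so about $N=2d\log K/s^2$ plays are needed.

After $N$ evenly spread plays, each arm has squared standard error $d/N$. A typical arm then has $z^2\approx s^2N/d=2\log K$. The learner therefore rejects almost every arm before it can tell which one is the exception.

This calculation does not yet bind an adaptive policy, which has three possible escapes:

1. Use its knowledge of the finite arm set to find the hidden arm faster.
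2. Always play an arm whose estimate happens to be too high. After evenly spread plays there are many such arms.
3. Arrange its plays so that the chosen arms keep large standard errors.

LinMED's weights favor exactly the arms in the last two items. We prove that the first two escapes gain essentially nothing and that the third gains at most a constant factor.

## 4 THE HARD INSTANCE

Fix $\varepsilon\in(0,1/4]$ and put $\delta=\varepsilon/30$. Let $\mu=N(0,I_m/m)$. Nearly orthogonal arms are a familiar source of lower bounds (e.g., Lattimore et al., 2020). We need two further properties.

**Lemma 1.** If Assumption 1 holds with $c$ small enough in terms of $\varepsilon$, there are $x_1,\dots,x_K\in\mathbb R^m$ with the following properties. Write $b_i=(1,x_i)$, and let $\mu_K$ be the uniform distribution on the $x_i$.

- **(P1)** $|\langle x_i,x_j\rangle-\mathbf 1\{i=j\}|\le\delta$ for all $i,j$.
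- **(P2)** Every $I\subset[K]$ with $|I|=2m+1$ satisfies $\det\sum_{i\in I}b_ib_i^\top\ge(2m+1)\,1.15^m$.
- **(P3)** For all polynomials $q_1,q_2$ of degree at most two, the set $Q=\{q_1>0\}\setminus\{q_2>0\}$ satisfies
$$\mu_K(Q)\ge\mu(Q)-\sqrt{20d^2\kappa\,\mu(Q)/K}.$$

Let $s=\Delta/\delta$ and $\gamma=1-2\delta$. We take $c\le\delta/3$, so that $s\le1/3$. Define
$$a_i=\sqrt2\,s\,(1,x_i),\qquad \mathcal A=\{0,a_1,\dots,a_K\},\qquad \theta_j=\tfrac1{\sqrt2}(-\gamma,x_j).$$
Then $\|a_i\|^2\le5s^2\le1$ and $\|\theta_j\|\le1$. By (P1),
$$\Delta\le\langle\theta_j,a_j\rangle\le3\Delta,\qquad -s\le\langle\theta_j,a_i\rangle\le-(1-3\delta)s\quad(i\ne j).\tag{1}$$
Thus $a_j$ is the unique optimal arm under $\theta_j$, and every gap is at least $\Delta$.

We draw $J$ uniformly from $[K]$ and set $\theta^*=\theta_J$. Probabilities and expectations on the hard instance include this draw. Each lower bound therefore also holds for some fixed $\theta_j$.

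There are two versions of the instance, each with its own level $\ell$.

- The **plain instance** has no log, and $\ell=\frac12\log K$.
- The **logged instance** has $\ell=(2-\varepsilon)\log K$. Its log cycles through the $2m$ vectors $\sqrt2s(1,\pm u_k)$, where $u_1,\dots,u_m$ is the standard basis. Its length $N_0$ is the largest multiple of $2m$ not exceeding $(1-\delta)\bar N$, where
$$\bar N=2(1-4\delta)m\kappa/s^2 .$$

## 5 MAIN RESULTS

**Theorem 1** (Rejected arms must be played). For every $\varepsilon\in(0,1/4]$ there is $c>0$ such that the following holds under Assumption 1, on either instance and for every policy.

With probability at least $1-\varepsilon$, simultaneously for all $n$: if the optimal arm is played at least $\Delta^{-2}$ times in rounds $1,\dots,n$, then
$$\#\{t\le n:\ A_t\text{ is $\ell$-rejected in round }t\}\ \ge\ \frac{c\,d\log K}{\Delta^2}.$$

The Bonferroni threshold for $K$ Gaussian tests at a fixed significance level is $z^2=(2+o(1))\log K$. On the logged instance, the learner must keep playing arms that are rejected at essentially this threshold.

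The next result is a converse for arbitrary arm sets.

**Proposition 2** (Matching upper bound). Consider any arm set consisting of $0$ and $K\ge2$ other arms. Suppose that $\lambda\le\log K$, that all positive gaps are at least $\Delta\in(0,1]$, and that all means are at least $-B\Delta$ for some $B\ge1$. There is a deterministic schedule of plays such that, with probability at least $1-3/K$:

- none of its plays is $C(B^2\log K+\log(1/\Delta))$-rejected, where $C$ is an absolute constant;
- the empirical best arm at its end is optimal.

On the plain instance, the schedule has length $O(d\log K/\Delta^2)$.

The plain instance has $B=30/\varepsilon$. For $\Delta\ge1/K$, both the level and the count in Theorem 1 therefore have the optimal order.

From now on, the constants in $\Omega(\cdot)$ depend only on $\varepsilon$, and $c$ is sufficiently small in terms of $\varepsilon$.

**Corollary 3.** In the setting of Theorem 1, suppose that in each round a policy plays an $\ell$-rejected arm with conditional probability at most $\pi\in(0,1]$. Then, for $n\ge4/\Delta^2$,
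$$\mathbb E\,\mathrm{Reg}_n=\Omega\Big(\min\Big\{n\Delta,\ \frac{d\log K}{\pi\Delta}\Big\}\Big).$$

**The key steps of the proof of Theorem 1.** We examine the first $\lfloor\bar N\rfloor$ nonzero plays and rule out the three escapes of Section 3.

- Lemma 2 shows that few of these plays are optimal. We prove an information bound for a Gaussian prior and transfer it to the finite arm set through (P3).
- Lemma 3 shows that few are overestimated. This is the online regression inequality in LinMED's upper bound (see also Jun and Kim, 2024), now used against the learner.
- Lemma 4 shows that a constant fraction have small leverage. The usual elliptical potential count bounds the number of plays with leverage above $w$ by $d/w$ times a logarithm. Property (P2) removes the logarithm.

Every remaining play is rejected.

## 6 LOWER BOUNDS FOR LINMED

**Definition 2.** A policy is *MED-type with temperature $\beta>0$ and exploration weight $\alpha\in(0,1/2]$* if in each round it chooses the following objects, depending arbitrarily on the history:

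1. an empirical best arm $\hat a_t\in\arg\max_a\langle\hat\theta_{t-1},a\rangle$;
2. a distribution $q_t$ on $\mathcal A$ with $q_t(\hat a_t)\ge1-\alpha$;
3. weights $f_t$ with $f_t(\hat a_t)=1$ and, for $a\ne\hat a_t$,
$$0\le f_t(a)\le\exp\Big(-\frac{\langle\hat\theta_{t-1},\hat a_t-a\rangle^2}{\beta\,\|\hat a_t-a\|^2_{V_{t-1}^{-1}}}\Big).$$

It then samples from $p_t'\propto q_tf_t$, possibly mixed with a distribution on arms of leverage greater than $1$.

Both versions of LinMED are of this type up to horizon $n$, with $\alpha=1-\alpha_{\rm emp}$, provided that $\alpha_{\rm emp}\ge1/2$ and $\beta_t\le\beta$ for $t<n$. All three settings of $\alpha_{\rm emp}$ tested by Balagopalan and Jun qualify, and the design oracle is arbitrary. By Cauchy–Schwarz, the definition also covers weights based on the full divergence
$$\inf\{\|\theta-\hat\theta_{t-1}\|^2_{V_{t-1}}: a\text{ is optimal under }\theta\}.$$

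**Theorem 4** (Instance-dependent bound). In the setting of Theorem 1, every MED-type policy satisfies, for $n\ge4/\Delta^2$,
$$\mathbb E\,\mathrm{Reg}_n=\Omega\Big(\min\Big\{n\Delta,\ \frac{e^{\ell/\beta}\,d\log K}{\alpha\Delta}\Big\}\Big).$$

**Corollary 5** (Minimax bound). Let $n\ge d$, and let $d,K,\lambda$ satisfy Assumption 1. For a suitable $\Delta$, every MED-type policy with parameters $(\beta,\alpha)$ satisfies
$$\mathbb E\,\mathrm{Reg}_n=\Omega\Big(\min\Big\{n,\ e^{\ell/(2\beta)}\sqrt{dn\log K/\alpha}\Big\}\Big).$$
In particular:

- **(a)** For large $d$, the plain instance with $K=\lfloor e^{cd}\rfloor$ gives $\Omega\big(\min\{n,\ e^{\Omega(d/\beta)}d\sqrt{n/\alpha}\}\big)$.
- **(b)** At $\beta=2$, the logged instance gives $\Omega\big(\min\{n,\ K^{1/2-\varepsilon/4}\sqrt{dn}\}\big)$.

By (a), any constant temperature gives linear regret for $e^{\Omega(d)}$ rounds on a fixed arm set. Retaining regret $d\sqrt n\,\mathrm{polylog}(n)$, even just at $n=d^3$, requires $\beta=\Omega(d/\log\log d)$.

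By (b), at the temperature of Maillard sampling, LinMED has essentially the same dependence on $K$ as a multi-armed algorithm that ignores the features, or worse. Optimal design alone therefore does not make LinMED's regret independent of $K$. The inflated temperature is also necessary.

## 7 CONCLUSION

On some fixed arm sets, learning requires many plays of arms that the pooled data have already rejected. This obstruction holds for all policies and forces LinMED's exponential dependence on $d/\beta$.

Our constant $c$ is small, so the results concern high dimensions. We do not claim that the constant $1/2$ on the plain instance is optimal. A factor $\log n$ remains between our exponent and that of $H_{\max}$. We also leave open whether level $O(\log K)$ suffices when the gaps span many scales.

# Appendix

## A PROOFS

### A.1 Conventions

We fix $\delta$ and write $o(1)$ for a quantity that tends to zero as $c\to0$, uniformly over policies and over parameters satisfying Assumption 1. In this limit $\kappa\to\infty$ and $d\to\infty$. Put
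$$N=\lfloor\bar N\rfloor,\qquad r=\lceil\Delta^{-2}\rceil,\qquad M=\delta\bar N/2 .$$
For small $c$,
$$\bar N\ge d\kappa/s^2\ge d\kappa,\qquad r=o(\bar N),\qquad N/r\le d\kappa,\qquad M\ge\frac{\delta^3d\kappa}{2\Delta^2}.\tag{2}$$

Call a play *informative* if it is nonzero. Logged observations count as the first informative plays. A play of $0$ changes neither $V_t$ nor $\hat\theta_t$, and its reward is pure noise. We can therefore place these rewards, together with the policy's randomness, in a seed $U$ that is independent of $J$ and of the remaining noise.

Each informative play is then a measurable function of $U$ and the earlier informative rewards. If the policy makes only finitely many informative plays, we pad the sequence with plays of $a_1$. The first $N$ informative plays are thus always defined.

For the $\tau$-th informative play, let $h_\tau$ be its leverage. Let $e_\tau$ be its estimated mean minus its true mean, just before it is played. Call the play *overestimated* if $h_\tau\le1$ and $e_\tau>\delta s$.

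### A.2 Proof of Theorem 1

Set
$$w=\frac{3m}{(1-\delta)\bar N}\quad\text{(plain instance)},\qquad w=\frac{(1+3\delta)m}{\bar N}\quad\text{(logged instance)}.$$
In both cases $w=O(1/\kappa)=o(1)$. Call an informative play *exempt* if it is logged or has leverage greater than $w$.

**There are at most $(1-\delta)\bar N$ exempt plays.** On the plain instance this is Lemma 4. On the logged instance, the log has Gram matrix $2s^2N_0\operatorname{diag}(1,I_m/m)$, and $N_0=(1-\delta-o(1))\bar N$. After the log, every $a_i$ has leverage at most
$$\frac{1+(1+\delta)m}{N_0}\le w .$$
So only the $N_0$ logged plays are exempt.

**The good event.** Let $\mathcal G$ be the event that, among the first $N$ informative plays:

- fewer than $r$ are plays of $a_J$;
- at most $\delta\bar N/4$ are overestimated.

Lemmas 2 and 3 and Markov's inequality give $\mathbb P(\mathcal G)=1-o(1)$.

On $\mathcal G$, the number of these plays that are neither exempt, optimal, nor overestimated is at least
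$$N-(1-\delta)\bar N-r-\delta\bar N/4\ \ge\ M .$$
Each has leverage at most $w\le1$. By (1), each has estimated mean at most $-(1-4\delta)s$. It is therefore rejected at level $(1-4\delta)^2s^2/w$.

On the plain instance this level equals
$$\tfrac23(1-4\delta)^3(1-\delta)\kappa\ \ge\ \tfrac23(1-13\delta)\kappa\ \ge\ \kappa/2 .$$
On the logged instance it equals
$$\frac{2(1-4\delta)^3}{1+3\delta}\kappa\ \ge\ 2(1-15\delta)\kappa=(2-\varepsilon)\kappa .$$
We have shown:

> **(★)** On $\mathcal G$, at least $M$ of the first $N$ informative plays are not logged, are $\ell$-rejected, and have leverage at most $1$.

Suppose that $\mathcal G$ holds and that the policy has played $a_J$ at least $r$ times by round $n$. Then the first $N$ informative plays have all occurred by round $n$, and none is padding. The theorem follows from (★) and (2), taking $c\le\delta^3/2$ small enough that $\mathbb P(\mathcal G)\ge1-\varepsilon$. ∎

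### A.3 Proof of Proposition 2

Let $w=\Delta^2/(64\kappa)$. While some arm has leverage greater than $w$, play the first such arm. This schedule does not depend on the rewards. An arm played $k$ times has leverage at most $1/k$, so the schedule has length $n_1\le K\lceil1/w\rceil$. On the plain instance, Lemma 4 gives $n_1\le3m/w=O(d\kappa/\Delta^2)$.

For a deterministic schedule, $\langle\hat\theta_t-\theta^*,a\rangle/\|a\|_{V_t^{-1}}$ is Gaussian with variance at most $1$. Its mean is at most $\sqrt\lambda\le\sqrt\kappa$ in absolute value.

At the end of the schedule, with probability at least $1-2Ke^{-2\kappa}=1-2/K$, every arm's estimation error is at most $3\sqrt{\kappa w}<\Delta/2$. The empirical best arm is then optimal.

Each scheduled arm $A_t$ has mean at least $-B\Delta\ge-8B\sqrt\kappa\,\|A_t\|_{V_{t-1}^{-1}}$. A union bound shows that, with probability at least $1-1/K$, all $t\le n_1$ satisfy
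$$\langle\hat\theta_{t-1},A_t\rangle\ge-\Big((8B+1)\sqrt\kappa+\sqrt{2\log(Kn_1)}\Big)\|A_t\|_{V_{t-1}^{-1}} .$$
Since $\log(Kn_1)=O(\kappa+\log(1/\Delta))$, the result follows. ∎

### A.4 Proof of Corollary 3

Let $\mathcal O_k$ be the event that the optimal arm is played at least $r$ times in rounds $1,\dots,k$. On $\mathcal O_k\cap\mathcal G$, there are at least $M$ rejected plays by round $k$. Markov's inequality gives
$$\mathbb P(\mathcal O_k)\le\tfrac14+\pi k/M\qquad(k\le n).\tag{3}$$

Take $k=\min\{n,\lfloor M/(4\pi)\rfloor\}$. By (2), $k\ge4/\Delta^2$ for small $c$. With probability at least $1/2$, at least $k-\Delta^{-2}\ge3k/4$ of the first $k$ plays are suboptimal. Hence $\mathbb E\,\mathrm{Reg}_n\ge3k\Delta/8$, and (2) gives the claim. ∎

### A.5 Proof of Theorem 4

Put $\pi=2\alpha e^{-\ell/\beta}\le1$. By Section A.4, it suffices to prove (3).

Let $p_t$ be the sampling distribution. Let $R_t$ be the set of $\ell$-rejected arms with leverage at most $1$. Only the component $p_t'$ of $p_t$ gives mass to $R_t$.

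If $\hat a_t=0$, then $f_t\le e^{-\ell/\beta}$ on $R_t$. Therefore
$$p_t(R_t)\le\frac{\alpha e^{-\ell/\beta}}{1-\alpha}\le\pi .$$

If $\hat a_t\ne0$, then $\langle\hat\theta_{t-1},\hat a_t\rangle\ge0$, so $\hat a_t\notin R_t$. Since $q_t(R_t)\le\alpha\le q_t(\hat a_t)$ and $f_t\le f_t(\hat a_t)$, we have $p_t(R_t)\le p_t(\hat a_t)$.

In both cases,
$$p_t(R_t)\le\pi+p_t\big(\{a\ne0:\langle\hat\theta_{t-1},a\rangle\ge0\}\big).\tag{4}$$

Let $T$ be the first round by whose end there have been $N$ informative plays or $r$ plays of $a_J$. Given $J$, this is a stopping time, possibly infinite.

By (1), a nonzero play with nonnegative estimate is optimal, is overestimated, or has leverage greater than $1$. By Lemma 3 and (2), the expected number of such plays up to $T$ is at most $r+o(\bar N)=o(M)$.

Let $X_k$ count the rounds $t\le\min\{T,k\}$ with $A_t\in R_t$. Summing (4) gives $\mathbb EX_k\le\pi k+o(M)$.

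On $\mathcal O_k\cap\mathcal G$, the round $T\le k$ is that of the $N$-th informative play, so $X_k\ge M$ by (★). Hence $\mathbb P(\mathcal O_k)\le o(1)+\pi k/M$, which implies (3). ∎

### A.6 Proof of Corollary 5

Choose
$$\Delta=\min\Big\{c,\ \sqrt{e^{\ell/\beta}d\kappa/(\alpha n)}\Big\}.$$
Assumption 1 gives $c^2d\ge\log d$. So, for small $c$, we have $n\Delta^2\ge\min\{c^2d,d\kappa\}\ge4$. Theorem 4 now gives regret $\Omega(n\Delta)$. Parts (a) and (b) follow by substituting $\ell$. ∎

## B LEMMATA

### B.1 Proof of Lemma 1

Draw $x_1,\dots,x_K$ independently from $\mu$. We show that the three properties hold together with positive probability.

**(P1).** By Bernstein's inequality and a union bound, (P1) fails with probability at most $2K^2e^{-c_0\delta^2m}=o(1)$, where $c_0>0$ is an absolute constant.

**(P2).** Fix $I$, and let $\bar x$ be the mean of $(x_i)_{i\in I}$. Taking a Schur complement,
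$$\det\sum_{i\in I}b_ib_i^\top=(2m+1)X,\qquad X=\det\sum_{i\in I}(x_i-\bar x)(x_i-\bar x)^\top .$$
The last matrix is $1/m$ times a standard Wishart matrix with $2m$ degrees of freedom. By Bartlett's decomposition, $X$ has the law of $m^{-m}\prod_{k=m+1}^{2m}\chi_k^2$, with independent factors.

Let $p=\lfloor m/10\rfloor$. For $k>m$,
$$\mathbb E(\chi_k^2)^{-p}=\prod_{i=1}^p(k-2i)^{-1}\le(0.8k)^{-p}.$$
Comparison with an integral gives $\prod_{k=m+1}^{2m}k\ge(4m/e)^m$. Hence $\mathbb EX^{-p}\le(3.2/e)^{-mp}$, and Markov's inequality yields
$$\mathbb P(X\le1.15^m)\le(1.15e/3.2)^{mp}\le e^{-0.02mp}.$$
There are at most $K^{2m+1}$ sets $I$. Since $\kappa\le cd$, (P2) fails with probability $o(1)$.

**(P3).** We use the Vapnik–Chervonenkis relative deviation bound (Anthony and Shawe-Taylor, 1993; Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-\rho$, every set $Q$ in the class satisfies
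$$\mu(Q)-\mu_K(Q)\le2\sqrt{\mu(Q)\,\frac{\log\mathbb S(2K)+\log(4/\rho)}{K}} .$$

Polynomials of degree at most two on $\mathbb R^m$ form a vector space of dimension at most $d^2$. Their positivity sets thus have VC dimension at most $d^2$. By Sauer's lemma, differences of two such sets have $\mathbb S(2K)\le(2K+1)^{2d^2}$. Taking $\rho=1/4$, (P3) holds with probability at least $3/4$ for large $K$. ∎

### B.2 The optimal arm stays hidden

**Lemma 2.** With probability $1-o(1)$, fewer than $r$ of the first $N$ informative plays equal $a_J$.

The proof truncates the information density, as in converse theorems for channel coding (Verdú and Han, 1994).

*Proof.* For $x\in\mathbb R^m$, let $P_x$ be the law of $\omega$ when $\theta^*=(-\gamma,x)/\sqrt2$. Here $\omega$ consists of the seed $U$ and the first $N$ informative rewards $y_1,\dots,y_N$.

Write the $\tau$-th informative play as $\sqrt2s(1,z_\tau)$, so that $\|z_\tau\|^2\le1+\delta$. Under $P_x$, the variable $y_\tau+\gamma s$ equals $s\langle x,z_\tau\rangle$ plus standard Gaussian noise. Therefore
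$$L(x,\omega):=\frac{dP_x}{dP_0}(\omega)=\exp\sum_{\tau\le N}\Big(s\langle x,z_\tau\rangle(y_\tau+\gamma s)-\tfrac{s^2}2\langle x,z_\tau\rangle^2\Big).$$
For fixed $\omega$, the function $\log L(\cdot,\omega)$ is a quadratic polynomial.

Let $\bar L(\omega)=\int L(x,\omega)\,\mu(dx)$, and let $\bar{\mathbb E}$ denote expectation under $\bar L\,dP_0$. Define
$$F_\omega(x)=\frac{L(x,\omega)}{\bar L(\omega)}\,\mathbf 1\Big\{\frac{L(x,\omega)}{\bar L(\omega)}\le K^{1-2\delta}\Big\}.$$

*Step 1: a Gaussian prior.* Suppose that $x=g/\sqrt m$ with $g\sim N(0,I_m)$, and that $\omega\sim P_x$. Put
$$\Gamma=\frac{s^2}{m}\sum_{\tau\le N}z_\tau z_\tau^\top,\qquad \operatorname{tr}\Gamma\le2(1+\delta)(1-4\delta)\kappa\le2(1-3\delta)\kappa .$$
Given $\omega$, the vector $g$ is Gaussian with some mean $\bar g$ and covariance $\Sigma=(I+\Gamma)^{-1}$. Hence $\zeta=\Sigma^{-1/2}(g-\bar g)$ is standard Gaussian and independent of $\omega$.

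The ratio $L/\bar L$ is the posterior density divided by the prior density, so
$$\log(L/\bar L)=\tfrac12\log\det(I+\Gamma)+\tfrac12\big(\|g\|^2-\|\zeta\|^2\big).$$
The first term is at most $\frac12\operatorname{tr}\Gamma\le(1-3\delta)\kappa$.

For the second term, both $\|g\|^2$ and $\|\zeta\|^2$ have law $\chi_m^2$. Substituting $g=\bar g+\Sigma^{1/2}\zeta$ and conditioning on $\omega$ gives $\operatorname{Cov}(\|g\|^2,\|\zeta\|^2)=2\,\mathbb E\operatorname{tr}\Sigma$. Thus
$$\mathbb E\big(\|g\|^2-\|\zeta\|^2\big)^2=4\,\mathbb E\operatorname{tr}(I-\Sigma)\le4\,\mathbb E\operatorname{tr}\Gamma\le8\kappa .$$
Chebyshev's inequality now gives
$$\bar{\mathbb E}\int F_\omega\,d\mu=\mathbb P\big(L/\bar L\le K^{1-2\delta}\big)\ge1-\frac2{\delta^2\kappa}.\tag{5}$$

*Step 2: transfer to the finite set.* For every $\omega$ and $u>0$, the set $\{F_\omega>u\}$ has the form required in (P3). Integrate (P3) over $u\in(0,K^{1-2\delta})$ and apply Cauchy–Schwarz. Since $\int F_\omega\,d\mu\le1$, we obtain
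$$\int F_\omega\,d\mu_K\ge\int F_\omega\,d\mu-\sqrt{20d^2\kappa K^{-2\delta}}.\tag{6}$$
This holds for every $\omega$, so the policy may depend arbitrarily on $x_1,\dots,x_K$.

*Step 3: a short list cannot contain $J$.* Let $\mathcal L(\omega)$ be the set of indices $j$ such that $a_j$ occurs at least $r$ times among the first $N$ informative plays. By (2), $|\mathcal L(\omega)|\le d\kappa$. Using (5), (6), and $F_\omega\le K^{1-2\delta}$,
$$\begin{aligned}
\mathbb P(J\notin\mathcal L)&=\bar{\mathbb E}\,\frac1K\sum_{j\notin\mathcal L(\omega)}\frac{L(x_j,\omega)}{\bar L(\omega)}\\
&\ge\bar{\mathbb E}\int F_\omega\,d\mu_K-d\kappa K^{-2\delta}\\
&\ge1-\frac2{\delta^2\kappa}-\sqrt{20d^2\kappa K^{-2\delta}}-d\kappa K^{-2\delta}.
\end{aligned}$$
Since $d\le K^c$, the right side is $1-o(1)$. ∎

### B.3 Played arms are rarely overestimated

**Lemma 3.** Among the first $N$ informative plays, the expected number that are overestimated is $o(\bar N)$. The number with leverage greater than $1$ is also $o(\bar N)$.

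*Proof.* Index $V$, $\hat\theta$, and $\eta$ by informative plays. Let $\Phi_\tau=\|\hat\theta_\tau-\theta^*\|^2_{V_\tau}$, so that $\Phi_0\le\lambda$. When $a$ is played, the vector $V(\hat\theta-\theta^*)$ increases by $\eta_\tau a$. The Sherman–Morrison formula therefore gives
$$\Phi_\tau=\Phi_{\tau-1}+\frac{-e_\tau^2+2\eta_\tau e_\tau+\eta_\tau^2h_\tau}{1+h_\tau}.$$

Every play has squared norm at most $5s^2$. Hence
$$\sum_{\tau\le N}\frac{h_\tau}{1+h_\tau}\le\sum_{\tau\le N}\log(1+h_\tau)=\log\det(V_N/\lambda)\le\Lambda:=d\log(1+10\kappa/\lambda).$$
Taking expectations in the recursion and using $\Phi_N\ge0$,
$$\mathbb E\sum_{\tau\le N}\frac{e_\tau^2}{1+h_\tau}\le\lambda+\Lambda .$$

Assumption 1 gives $\lambda+\Lambda\le2cd\kappa+d\log(1+10\kappa)=o(d\kappa)$. The expected number of overestimated plays is at most $2(\lambda+\Lambda)/(\delta s)^2$. The number of plays with $h_\tau>1$ is at most $\Lambda/\log2$. Both are $o(\bar N)$ by (2). ∎

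### B.4 An elliptical potential count without the logarithm

**Lemma 4.** There are absolute constants $w_0>0$ and $m_0$ such that the following holds for $0<w\le w_0$, $m\ge m_0$, and every $\lambda>0$. In any sequence of plays from $\{a_1,\dots,a_K\}$, at most $3m/w$ plays have leverage greater than $w$.

*Proof.* After rescaling $\lambda$, we may replace each $a_i$ by $b_i$. Delete all plays with leverage at most $w$. This can only increase the leverage of the remaining plays. Let $H_k$ be the unregularized Gram matrix of the first $k$ remaining plays, and put
$$R=\lceil1/w\rceil,\qquad k_0=(2m+1)R,\qquad k_1=\lfloor3m/w\rfloor .$$
For small $w$ and large $m$, we have $k_0<k_1$. Suppose that at least $k_1$ plays remain.

An arm already played $k$ times has leverage at most $1/k$, so each arm occurs at most $R$ times. Sort the first $k_0$ plays by arm and deal them cyclically into $R$ groups. Each group contains $2m+1$ distinct arms. By (P2) and the concavity of $\log\det$,
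$$\det H_{k_0}\ge R^{m+1}(2m+1)\,1.15^m .$$
In particular, $H_{k_0}$ is invertible. Removing the regularizer only increases leverage, so each later play multiplies the determinant by at least $1+w$.

On the other hand, $\|x_i\|^2\le1.01$. Hadamard's inequality and the AM–GM inequality give
$$\det H_{k_1}\le k_1(1.01k_1/m)^m .$$
Combining these bounds and using $k_1\le3mR$,
$$(k_1-k_0)\log(1+w)\le\log\tfrac32+m\log\frac{3.03}{1.15}\le\log\tfrac32+0.97m .$$

But $k_1-k_0\ge(m-1)/w-2m-2$. The left side is therefore at least
$$\big(m-1-(2m+2)w\big)(1-w/2).$$
For small $w$ and large $m$, this exceeds $0.98m>\log\frac32+0.97m$, a contradiction. ∎
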